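\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\F}{\mathfrak{F}}

\begin{document}

\title{The worst-case rate of consensus for opinion dynamics with local average random interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the random version of Krause's model introduced by Gianfelice and Scola \cite{GS}. Each of $N$ agents averages the opinions it receives, with weights in $[\rho,1]$, $\rho>0$. Each directed channel is open independently with probability $p(d)$, where $p$ is nonincreasing and $d$ is the distance between the two opinions one step earlier. Let $q$ be the value of $p$ at the initial diameter. For $q>0$ consensus is known to emerge geometrically fast, but the known rate tends to $q^2$ for equal weights and large $N$, and is exponentially small in $N$ when $q\ll N^{-1/2}$.

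We prove that, for fixed $\rho$ and $Nq\to\infty$, the expected diameter contracts asymptotically at least by the factor $(1-\rho q)/(1+\rho q)$ per step, whatever the shape of $p$. Examples with even $N$ attain this factor. For all $N$ and $q>0$ we obtain a rate $cq$, of optimal order in the worst case, where $c$ depends only on $\rho$ and on a lower bound for $p$ near the origin.

We then drop the assumption $q>0$. If $p(5\ell)>0$, from any initial configuration the expected number of steps in which opinions more than $\ell$ apart interact is at most $(CN^2)^{1/\ell}$, with $C$ independent of $N$. If $p$ is bounded away from zero on $[0,R]$ and vanishes beyond $R$, the final clusters form in expected time $O(N^2/R)$.
\end{abstract}

\tableofcontents

\begin{description}
\item[AMS subject classification:] {\small 91D30, 60J20, 42B25.}
\item[Keywords and phrases:] {\small Bounded confidence, random directed graphs, rate of consensus, clustering time, maximal inequality, sprinkling.}
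\end{description}

\section{Introduction, notations and results}

In a population whose members repeatedly average each other's opinions, one would like to know whether agreement emerges and how the time it takes grows with the size of the population. When the communication graphs are drawn independently of the opinions, the evolution is linear and can be studied by mean square analysis \cite{FZ}. In bounded confidence models \cite{Kr}, \cite{HK} the graph depends on the opinions, and quantitative results are harder to obtain.

For the deterministic model on the line, $O(N^3)$ steps suffice to reach equilibrium \cite{BBCN}, \cite{MT}, and this order has recently been shown to be sharp \cite{YG}. Polynomial bounds are also known for versions on undirected social networks \cite{BS}, \cite{BHK}. For synchronous averaging over random directed graphs depending on the opinions, less is available. Touri and Langbort \cite{TL} proved almost sure convergence for a wide class of such processes, including Krause's model with link failures, but gave no rate. Cheng, Chen, Mei and Bullo \cite{CCMB} treated heterogeneous confidence bounds with random interactions, with a time bound which is at least exponential in $N$.

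Gianfelice and Scola \cite{GS} let each channel open with a probability which decreases with the distance between the two opinions at the previous step. Their main theorem states that consensus is reached if this probability takes a positive value $q$ at the initial diameter. Their rate is the mean of an ergodicity coefficient under bond percolation with parameter $q$. That coefficient vanishes as soon as two agents have no common neighbour, which is the typical situation for $q\ll N^{-1/2}$.

Here we show that the worst-case rate for this model is linear in $q$, uniformly in $N$ for any given $p$ and given lower bound on the weights, and we find its exact asymptotic value when $Nq$ is large. The latter condition only asks for a large constant mean degree, so it reaches below the connectivity threshold $q=\log N/N$. We also give bounds polynomial in $N$ for arbitrary initial configurations, to which the theorem of \cite{GS} does not apply.

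The factor $(1-\kappa)/(1+\kappa)$, which appears below with $\kappa=\rho q$, is the Birkhoff--Hopf contraction coefficient for deterministic averaging with all weights in $[\kappa,1]$ \cite{Bi}, \cite{Ho}; see \cite{Pe} for its use with state-dependent kernels. In our setting most weights may vanish and the diameter often does not decrease in a given step. We therefore follow an exponential potential, of the kind used in load balancing \cite{PTW}. The key observation is that, since $p$ is monotone, one step can multiply the expectation of this potential by at most a constant independent of $N$. We deduce this from the Hardy--Littlewood maximal inequality \cite{HL}; bounds of the same type for local averages are familiar in nonparametric regression \cite{St}. The constant loss is outweighed by the effect of an independent set of channels, which we isolate by the sprinkling technique of percolation theory \cite{Gr}. For bounded $Nq$, and for arbitrary initial data, we add a random counterpart of the leftmost agent argument of \cite{BBCN} and \cite{MT}.

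The remainder of this section contains the notation, the model and the statements. Section 2 deals with $q>0$ and Section 3 with arbitrary initial configurations. No result of \cite{GS} is used in the proofs.

\subsection{Notations}

Let $N\geq2$ and $\V:=\{1,\dots,N\}$. For $X\in\mathbb{R}^{\V}$ we set $W(X):=\max X-\min X$. Inequalities between vectors, and operations such as $X\wedge\theta$ and $X^+$, are meant coordinatewise. The set of channel configurations is
\[
\Omega:=\{\omega\in\{0,1\}^{\V\times\V}:\omega_{v,v}=1\ \text{for all }v\in\V\}.
\]
When $\omega_{u,v}=1$ the channel $(u,v)$ is \emph{open}, and we say that $v$ \emph{listens} to $u$. We write $\NN_v=\NN_v(\omega)$ for the set of agents to which $v$ listens; it contains $v$.

If $S$ is a sum of $k$ independent $[0,1]$-valued random variables and has mean $m>0$, the Chernoff and Hoeffding inequalities \cite{BLM} state that, for $y\geq0$,
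\begin{equation}
\PP\{S\leq m-y\}\leq e^{-y^2/(2m)},\qquad \PP\{|S-m|\geq y\}\leq2e^{-2y^2/k}. \label{CH}
\end{equation}
In particular $\PP\{S\leq m/2\}\leq e^{-m/8}$.

\subsection{Description of the model and results}

\subsubsection{Beliefs dynamics}

Fix $\rho\in(0,1]$ and confidence levels $r_{u,v}\in[\rho,1]$, not necessarily symmetric, with $r_{v,v}=1$. Starting from $X(0)=X^0\in[0,1]^{\V}$, the opinions evolve by
\begin{equation}
X(t+1)=P(\omega(t))X(t),\qquad P_{v,u}(\omega):=\frac{r_{u,v}\omega_{u,v}}{\sum_{w}r_{w,v}\omega_{w,v}}. \label{ev}
\end{equation}
Thus $\min X(t)$ is nondecreasing, while $\max X(t)$ and $W(t):=W(X(t))$ are nonincreasing. We will repeatedly use that
\begin{equation}
P_{v,v}\geq\frac1{|\NN_v|}\geq\frac1N,\qquad \frac{\rho}{|\NN_v|}\leq P_{v,u}\leq\frac1{\rho|\NN_v|}\quad(u\in\NN_v). \label{wt}
\end{equation}

\subsubsection{Communication channels dynamics}

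Let $p:[0,1]\to[0,1]$ be nonincreasing with $p(0)=1$. Denote by $\Pi(\cdot|X)$ the product measure on $\Omega$ under which $(u,v)$ is open with probability $p(|X_u-X_v|)$. The configuration $\omega(0)=\omega^0$ is arbitrary and, given $\omega(0),\dots,\omega(t)$, the law of $\omega(t+1)$ is $\Pi(\cdot|X(t))$. Hence the channels which act on $X(t)$ are drawn according to $X(t-1)$. We write $\PP_0$ and $\E_0$ for the law of the process and its expectation. Throughout,
\begin{equation}
q:=p(W(X^0)),\qquad \Lambda:=\frac{2\rho q}{1+\rho q},\qquad\text{so that}\quad 1-\Lambda=\frac{1-\rho q}{1+\rho q}.
\end{equation}

\subsubsection{Results on the rate of consensus}

The estimate given in \cite{GS} is $\E_0W(t)\leq W(X^0)(1-\Gamma)^t$. Here $\Gamma$ is the mean of
\[
\gamma(\omega):=\min_{u\neq v}\sum_{w,z}P_{u,w}P_{v,z}\wedge P_{u,z}P_{v,w}
\]
when the channels between distinct agents are open independently with probability $q$. The hypothesis of \cite{GS} is $\Gamma>0$, which amounts to $q>0$.

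Only $w,z\in\NN_u\cap\NN_v$ contribute to the sum. For $r\equiv1$ it equals $|\NN_u\cap\NN_v|^2/(|\NN_u||\NN_v|)$, so $\Gamma\to q^2$ as $N\to\infty$ with $q$ fixed. For any weights, $\gamma>0$ forces each of $\lfloor N/2\rfloor$ disjoint pairs of agents to have a common neighbour. These events are independent, whence
\begin{equation}
\Gamma\leq(2q+Nq^2)^{\lfloor N/2\rfloor}. \label{old}
\end{equation}

Our main result is the following.

\begin{theorem}\label{main}
Assume $q>0$ and let $\omega^0\in\Omega$ be arbitrary.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, if $\varepsilon\in(0,1)$ and $Nq\geq C\varepsilon^{-3}\log\frac{2}{\varepsilon\rho}$, then
\[
\E_0W(t)\leq(1+\varepsilon)\,W(X^0)\,\bigl(1-(1-\varepsilon)\Lambda\bigr)^{t-1},\qquad t\geq1.
\]
\item[(ii)] Let $\delta,\beta\in(0,1]$ satisfy $p(\delta W(X^0))\geq\beta$. There is $c>0$, depending only on $\rho$ and $\beta$, such that for every $N$
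\[
\E_0W(t)\leq2\,W(X^0)\,e^{-c\delta qt},\qquad t\geq1.
\]
Moreover $\limsup_{t}t^{-1}\log W(t)\leq-c\delta q$ almost surely.
\end{enumerate}
\end{theorem}

For a given $p$ which does not vanish identically on $(0,1]$, we may fix $\delta$ with $\beta:=p(\delta)>0$ once and for all. Part (ii) then gives a rate $c(p,\rho)\,q$ for all $N$ and all the initial data allowed in \cite{GS}. As an illustration of (i), let $r\equiv1$ and $q=N^{-3/4}$. The rate is then $(2-o(1))N^{-3/4}$, whereas (\ref{old}) gives $\Gamma\leq N^{-N/5}$ for large $N$.

Both parts are matched by an example.

\begin{theorem}\label{lower}
Let $N$ be even, $q,\rho\in(0,1]$ and $\delta\in(0,1)$. Let $p=1$ on $[0,\delta]$ and $p=q$ on $(\delta,1]$. There are confidence levels in $[\rho,1]$ and an initial state with $W(X^0)=1$ such that
\[
\E_0W(t)\geq(1-\Lambda)^{t-1}-3\delta-2qt\,N^3e^{-\delta^2N/64},\qquad t\geq1.
\]
\end{theorem}

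With $\delta=1/10$ this gives $\E_0W(t)\geq1/2$ for $t\leq c_0/q$, where $c_0>0$ is absolute. So the order $q$ in Theorem \ref{main}(ii) cannot be improved. Letting $\delta$ tend to zero identifies the whole worst-case profile.

\begin{corollary}\label{profile}
Let $\mathcal{W}_t(N,q,\rho)$ be the supremum of $\E_0W(t)/W(X^0)$ over all $p$, all confidence levels in $[\rho,1]$ and all initial states with $W(X^0)>0$ and $p(W(X^0))=q$. For fixed $\rho$, as $Nq\to\infty$ with $N$ even,
\[
\sup_{t\geq1}\left|\mathcal{W}_t(N,q,\rho)-\Bigl(\frac{1-\rho q}{1+\rho q}\Bigr)^{t-1}\right|\longrightarrow0.
\]
\end{corollary}

\subsubsection{Results for arbitrary initial configurations}

If $q=0$ consensus may fail, since two groups at distance $W(X^0)$ need never communicate. Given $\ell>0$, we call the channel $(u,v)$ \emph{long at time $t$} if it is open in $\omega(t)$ and $|X_u(t)-X_v(t)|>\ell$. Set $R:=\sup\{x\in[0,1]:p(x)>0\}$.

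\begin{theorem}\label{all}
Let $X^0$ and $\omega^0$ be arbitrary and let $\beta\in(0,1]$. There are $C,c>0$, depending only on $\rho$ and $\beta$, with the following properties.
\begin{enumerate}
\item[(i)] Suppose $0<\ell\leq1/5$ and $p(5\ell)\geq\beta$. The expected number of times $t\geq1$ at which some channel is long is at most $(CN^2)^{1/\ell}$. Almost surely $X(t)$ tends to a limit $X^\infty$ whose distinct values are at least $R$ apart, and
\[
\limsup_{t\to\infty}t^{-1}\log\|X(t)-X^\infty\|_\infty\leq-c.
\]
\item[(ii)] Suppose $R>0$ and $p\geq\beta$ on $[0,R]$. There is a stopping time $T$, with $\E_0T\leq CN^2/R$, at which the agents are split into groups of diameter at most $R/5$ that never communicate with each other again. For $\varepsilon\in(0,1)$, the first time from which $\|X(t)-X^\infty\|_\infty$ stays at most $\varepsilon$ has expectation at most $C(N^2/R+\log(1/\varepsilon))$.
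\end{enumerate}
\end{theorem}

The mere existence of $X^\infty$ also follows from \cite[Theorem 1]{TL}; what is new is the quantitative information. Part (ii) covers Krause's model with independent failures of the directed channels, with the timing of \cite{GS}.

\begin{remark}
Two questions are not settled here. When $Nq$ is bounded, our rate depends on $p$ through $\delta$ and $\beta$, and we do not know whether a rate polynomial in $q$ holds uniformly in $p$ and $N$. Also, we do not claim that the powers of $N$ in Theorem \ref{all} are optimal.
\end{remark}

\section{System evolution for positive $q$}

We realize the process by means of independent uniform variables $\zeta_{u,v}(t)$ on $(0,1)$, declaring $(u,v)$ open at time $t$ when $\zeta_{u,v}(t)\leq p(|X_u(t-1)-X_v(t-1)|)$. Let $\F_t$ be generated by the variables with time index smaller than $t$. Then $X(t)$ is $\F_t$-measurable and $(X(t-1),X(t))$, $t\geq1$, is a Markov chain.

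We denote by $\PP_{Y,X}$ the law of this chain restarted from $X(-1)=Y$, $X(0)=X$. Under $\PP_{Y,X}$ the configurations $\omega(0)$ and $\omega(1)$ are \emph{independent}, with laws $\Pi(\cdot|Y)$ and $\Pi(\cdot|X)$.

It is convenient to allow real opinions and nonincreasing functions $p$ on $[0,\infty)$. The class of models is then invariant under affine changes of the opinion axis, with $p$ rescaled accordingly.

\subsection{A smoothed diameter}

For $\sigma>0$ we set
\[
L_\sigma(X):=\sigma\log\sum_ve^{-X_v/\sigma},\qquad D_\sigma(X):=L_\sigma(X)+L_\sigma(-X),
\]
and $\Phi_\sigma(X):=D_{\sigma W(X)}(X)$, with $\Phi_\sigma(X):=0$ if $W(X)=0$. Then $\Phi_\sigma(aX+b)=|a|\Phi_\sigma(X)$ for real $a,b$, and
\begin{equation}
W\leq\Phi_\sigma\leq(1+2\sigma\log N)\,W. \label{PhiW}
\end{equation}
Since $L_\sigma(X)=\log\|e^{-X}\|_{1/\sigma}$ is nondecreasing in $\sigma$,
\begin{equation}
\Phi_\sigma(X)\leq D_\sigma(X)\ \text{ if }W(X)\leq1,\ \text{ with equality if }W(X)=1. \label{PhiD}
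\end{equation}

The matrices $P(\omega)$ are not doubly stochastic, so $L_\sigma$ may increase along the evolution. The next lemma bounds the increase independently of $N$.

\begin{lemma}\label{max}
Let $Y\in\mathbb{R}^{\V}$, $p_{u,v}:=p(|Y_u-Y_v|)$ and $\alpha\in(0,1]$. Let $\omega\in\Omega$ have independent entries with $\alpha p_{u,v}\leq\PP\{\omega_{u,v}=1\}\leq p_{u,v}$. Then, for all $X\in\mathbb{R}^{\V}$ and $\sigma>0$,
\[
\E L_\sigma(P(\omega)X)\leq L_\sigma(X)+\sigma\log K_\alpha,\qquad K_\alpha:=\frac{120}{\alpha^2\rho^2}.
\]
\end{lemma}

\begin{proof}
Let $g:=e^{-X/(2\sigma)}$. By convexity $e^{-(PX)_v/\sigma}\leq(Pg)_v^2$. By concavity of the logarithm it is therefore enough to prove
\begin{equation}
\E\|P(\omega)g\|_2^2\leq K_\alpha\|g\|_2^2. \label{l2}
\end{equation}

Set $d_v:=\sum_up_{u,v}$. We have $|\NN_v|=1+S$, where $S$ is a sum of independent Bernoulli variables whose mean $m$ satisfies $1+m\geq\alpha d_v$. Hence
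\begin{align*}
\E|\NN_v|^{-2}&\leq\E\frac{2}{(1+S)(2+S)}=2\int_0^1(1-z)\,\E z^S\,dz\leq2\int_0^1ye^{-my}\,dy\\
&\leq1\wedge\frac2{m^2}\leq\frac6{(1+m)^2}\leq\frac6{\alpha^2d_v^2}.
\end{align*}
Conditioning on some channels being open can only enlarge $\NN_v$, so this bound also holds under such a conditioning. Using (\ref{wt}) and expanding the square, we obtain
\begin{equation}
\E(Pg)_v^2\leq\frac{6}{\alpha^2\rho^2}\left[\Bigl(\sum_u\frac{p_{u,v}}{d_v}g_u\Bigr)^2+\sum_u\frac{p_{u,v}}{d_v^2}g_u^2\right]. \label{two}
\end{equation}

Label the agents so that $Y_1\leq\dots\leq Y_N$. Let $g^*_v$ be the largest average of $g$ over an interval of $\V$ containing $v$. For $0\leq z<1$ the set $\{u:p_{u,v}>z\}$ is such an interval, because $p$ is nonincreasing. Integrating in $z$ gives $\sum_up_{u,v}g_u\leq d_vg_v^*$.

We recall the classical bound on $g^*$. The set $\{g^*>z\}$ is the union of the intervals on which the average of $g$ exceeds $z$, and a minimal subcover covers no point more than twice. Thus $z|\{g^*>z\}|\leq2\sum_{v:g_v^*>z}g_v$. Integration over $z>0$ yields $\|g^*\|_2^2\leq4\sum_vg_vg^*_v$, and so $\|g^*\|_2^2\leq16\|g\|_2^2$.

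For the second term in (\ref{two}), fix $u$ and put $T_v:=\sum_{w\geq v}p_{u,w}$. If $u\leq v<w$ then $p_{v,w}\geq p_{u,w}$. Hence, for $v\geq u$, we have $d_v\geq1+T_{v+1}\geq(1+T_v)/2$, and
\[
\sum_{v\geq u}\frac{p_{u,v}}{d_v^2}\leq2\sum_{v\geq u}\Bigl(\frac1{1+T_{v+1}}-\frac1{1+T_v}\Bigr)\leq2.
\]
The sum over $v\leq u$ is bounded in the same way. The brackets in (\ref{two}) therefore add up to at most $20\|g\|_2^2$, which proves (\ref{l2}).
\end{proof}

We now separate a set of channels which act independently of the lowest opinions.

\begin{lemma}\label{spr}
Let $\min X=0$, $p(W(Y))\geq q$, $\alpha\in(0,1)$ and $\sigma>0$. Set
\[
\theta:=\sigma\log N,\qquad Z:=(X-\theta)^+,\qquad U:=\{u:X_u\geq\theta\}.
\]
One can construct together a configuration $\omega$ with law $\Pi(\cdot|Y)$, independent Bernoulli variables $\eta_{u,v}\leq\omega_{u,v}$, $(u,v)\in U\times\V$, of parameter $(1-\alpha)q$, and a random vector $X'$ independent of $\eta$, such that
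\[
P(\omega)X\geq X'+P(\omega)Z,\qquad \E L_\sigma(X')\leq L_\sigma(X)+\sigma\log(2K_\alpha).
\]
\end{lemma}

\begin{proof}
Put $q':=(1-\alpha)q$ and $p_{u,v}:=p(|Y_u-Y_v|)\geq q$. Let $\omega'$ be independent of $\eta$ and have independent entries, with parameter $(p_{u,v}-q')/(1-q')$ if $u\in U$ and $p_{u,v}$ otherwise. These parameters lie in $[\alpha p_{u,v},p_{u,v}]$ and equal $1$ on the diagonal. Extending $\eta$ by zero, $\omega:=\omega'\vee\eta$ has law $\Pi(\cdot|Y)$.

Define $X':=P(\omega')(X\wedge\theta)$. A channel open in $\omega$ but not in $\omega'$ starts in $U$, where $X\wedge\theta$ is maximal. Thus $P(\omega)(X\wedge\theta)\geq X'$, and the first claim follows from $X=X\wedge\theta+Z$. Since $Ne^{-\theta/\sigma}=1\leq\sum_ve^{-X_v/\sigma}$, we have $L_\sigma(X\wedge\theta)\leq L_\sigma(X)+\sigma\log2$. Lemma \ref{max}, applied to $\omega'$, gives the second claim.
\end{proof}

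\subsection{Motion of the lowest opinion}

An agent which has just been drawn away from the lowest opinions keeps its former channel probabilities for one more step. This lets it pass part of its displacement to all the others.

\begin{lemma}\label{lift}
Let $p(\delta)\geq\beta>0$, $Y\geq0$ and $X=P(\omega)Y$ for some $\omega\in\Omega$. Let $B:=\{v:Y_v\leq\delta\}$ and $n:=|B|$. Suppose that $X_u\geq h$ for some $u\in B$, where $0<h\leq\delta/N$. Then
\[
\PP_{Y,X}\Bigl\{\min X(2)\geq\frac{\rho^2\beta^2h}{5n}\Bigr\}\geq b:=\frac\beta2\inf_{k\geq1}\bigl(1-e^{-\beta^2k/16}\bigr)^k>0.
\]
\end{lemma}

\begin{proof}
Let $S_0:=\{v:X_v\geq h\}$, $B':=\{v:X_v\leq\delta\}$ and $n':=|B'|$. By (\ref{wt}), $S_0$ contains $B^c\cup\{u\}$, so fewer than $n$ agents lie outside $S_0$. All of them belong to $B'$.

Let $S_1\supseteq S_0$ be the set of agents which listen at time $0$ to some element of $S_0$. At least a fraction $1/n$ of the neighbours of such an agent lie in $S_0$, so $X(1)\geq\rho h/n$ on $S_1$. The events $\{v\in S_1\}$ are independent. Each has probability at least $\beta$, because every $v\in B$ listens to $u$ with at least this probability.

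Consider first $v\notin B'$, for which $X_v(1)\geq\delta/N\geq h$. If at time $1$ it has at most $2n$ neighbours, then $X_v(2)\geq h/(2n)$. Otherwise at least half of them lie in $S_1$, and $X_v(2)\geq\rho^2h/(2n)$. These agents always satisfy the required bound, so we may assume $n'\geq1$.

The ratio $|S_1\cap B'|/n'$ is at most $1$ and has mean at least $\beta$. Hence it is at least $\beta/2$ with probability at least $\beta/2$. Fix $\omega(0)$ in this event. At time $1$ the channels inside $B'$ are open independently, each with probability at least $\beta$. By (\ref{CH}), with probability at least $(1-e^{-\beta^2n'/16})^{n'}$ every $v\in B'$ listens to at least $\beta^2n'/4$ elements of $S_1$. Since it listens to at most $n'$ agents outside $S_1$, a fraction at least $\beta^2/5$ of its neighbours lie in $S_1$. The claim follows from (\ref{wt}).
\end{proof}

\subsection{Emergence of consensus}

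Both parts of Theorem \ref{main} come from a drift estimate at a state $(Y,X)=(X(t-1),X(t))$, $t\geq1$. If $W(X)=0$ nothing moves. Otherwise we change units so that
\begin{equation}
\min X=0,\qquad\max X=1. \label{norm}
\end{equation}
Since the diameter is nonincreasing, in the new units $p(W(Y))\geq q$ and, under the hypothesis of part (ii), $p(\delta)\geq\beta$. In this subsection $\E$ refers to $\PP_{Y,X}$.

\subsubsection{Estimate of $\E_0W(t)$ for large $Nq$}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Set $\kappa:=\rho q\leq\Lambda$, $\alpha:=\varepsilon/26$ and $\sigma:=6\rho/(\alpha^2N)$. If $C$ is large enough, the hypothesis and $N\geq Nq$ give
\begin{equation}
2\sigma\log N\leq\alpha,\qquad 2\sigma\log(4K_\alpha)\leq\alpha\kappa. \label{small}
\end{equation}
We use the construction of Lemma \ref{spr}. Let $\mu:=N^{-1}\sum_uX_u$ and $\nu:=\mu-3\alpha$. The mean $\bar Z$ of the entries of $Z$ satisfies $\bar Z\geq\mu-\theta\geq\nu+2\alpha$.

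The function $f(x):=\kappa x/(1-(1-\kappa)x)$ is increasing and convex on $(-\infty,1]$, with $f(1)=1$. Evaluate at $\nu$ its tangent line at $1/2$:
\[
a:=\frac\Lambda2+\frac{4\kappa}{(1+\kappa)^2}\Bigl(\nu-\frac12\Bigr).
\]
Then $a\leq f(\nu)\leq1$ and $a\leq3\kappa$. We claim that
\begin{equation}
\E L_\sigma(X(1))\leq L_\sigma(X)-a+\sigma\log(4K_\alpha). \label{half}
\end{equation}
For $a\leq0$ this follows from Lemma \ref{max}, so let $a>0$. Consider the events
\[
\mathcal{A}_v:=\Bigl\{\sum_{u\in U}\eta_{u,v}(Z_u-a)^+\geq q\sum_u(Z_u-a)^+-2\alpha qN\Bigr\}.
\]
The sum on the left has mean $(1-\alpha)q\sum_u(Z_u-a)^+\leq qN$, and outside $\mathcal{A}_v$ it falls short of its mean by more than $\alpha qN$. By (\ref{CH}),
\[
\PP(\mathcal{A}_v^c)\leq e^{-\alpha^2qN/2}=e^{-3\kappa/\sigma}\leq e^{-a/\sigma}.
\]
On $\mathcal{A}_v$, using $(a-z)^+\leq a(1-z)$ for $z\in[0,1]$, we get
\begin{align*}
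\sum_ur_{u,v}\omega_{u,v}(Z_u-a)&\geq\kappa\sum_u(Z_u-a)^+-2\alpha\kappa N-\sum_u(a-Z_u)^+\\
&=\kappa N(\bar Z-2\alpha-a)-(1-\kappa)\sum_u(a-Z_u)^+\\
&\geq N\bigl[\kappa(\nu-a)-(1-\kappa)a(1-\nu)\bigr]\geq0.
\end{align*}
The last inequality is equivalent to $a\leq f(\nu)$. Hence $(P(\omega)Z)_v\geq a\mathbf{1}_{\mathcal{A}_v}$. As $\eta$ is independent of $X'$,
\[
\E\bigl[e^{-X_v(1)/\sigma}\,\big|\,X'\bigr]\leq2e^{-a/\sigma}e^{-X_v'/\sigma}.
\]
Summing over $v$, and applying Jensen's inequality and Lemma \ref{spr}, proves (\ref{half}).

The same estimate holds for the reflected configuration $1-X$, whose mean is $1-\mu$. The two values of $a$ add up to at least $\Lambda-24\alpha\kappa$. Hence, by (\ref{small}),
\[
\E D_\sigma(X(1))\leq D_\sigma(X)-(1-25\alpha)\Lambda.
\]
By (\ref{PhiW}) and (\ref{small}) we have $\Phi_\sigma(X)\leq1+\alpha$. Together with (\ref{PhiD}) this gives
\[
\E\Phi_\sigma(X(1))\leq\bigl(1-(1-26\alpha)\Lambda\bigr)\Phi_\sigma(X).
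\]
This inequality does not depend on the choice of units. We iterate it from time $1$ and conclude by (\ref{PhiW}).
\end{proof}

\subsubsection{Estimate of $\E_0W(t)$ for all $N$ and $q$}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By part (i) with $\varepsilon=1/2$, there is $C_\rho\geq1$ such that, if $Nq\geq C_\rho$,
\[
\E_0W(t)\leq\tfrac32W(X^0)(1-\rho q/4)^{t-1}\leq2W(X^0)e^{-\rho qt/4}.
\]
In the remaining case we replace $q$ by $q/C_\rho$, which is allowed because below $q$ serves only as a lower bound for $p$. We may thus assume $\lambda:=Nq\leq1$.

We choose the constants in the following order. Let $K:=K_{1/2}$ and $J:=2+\log(8K^{12})$. Take $M\geq80J/\beta$ so large that $ke^{-\beta k/8}\leq1/2$ for all $k\geq M$. With $b$ as in Lemma \ref{lift}, set
\[
c_1:=\frac{b\rho^3\beta^2}{10(2+M)},\qquad s:=\frac{\rho^2}{160J^2}\wedge\frac{c_1}{1+6\log K},\qquad\sigma:=s\delta q.
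\]
Then $\theta=\sigma\log N\leq s\delta\leq\delta/4$. Let $\Psi:=\Phi_\sigma+W$. We will show that, under (\ref{norm}),
\begin{equation}
\E\Psi(X(3))\leq\Psi(X)-\sigma. \label{drift}
\end{equation}
After a reflection we may assume that $H:=\{u:X_u\geq1/2\}$ has at least $N/2$ elements. Let $B:=\{v:X_v\leq\delta\}$ and $n:=|B|\geq1$.

\smallskip
\emph{Case $n\lambda\leq M$.} Some agent $u\in B$ listens at time $0$ to an element of $H$ with probability at least $1-e^{-n\lambda/2}\geq n\lambda/(2+M)$. On this event $X_u(1)\geq h:=\rho\delta/(2N)$. Lemma \ref{lift}, applied to the pair $(X,X(1))$, gives
\[
\E\min X(3)\geq\frac{n\lambda}{2+M}\cdot b\cdot\frac{\rho^2\beta^2h}{5n}=c_1\delta q.
\]
Thus $\E W(X(3))\leq1-c_1\delta q$. Lemma \ref{max}, used three times for each sign, gives $\E D_\sigma(X(3))\leq D_\sigma(X)+6\sigma\log K$. Now (\ref{drift}) follows from (\ref{PhiD}) and the choice of $s$.

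\smallskip
\emph{Case $n\lambda>M$.} Construct $\omega(0)$ by Lemma \ref{spr} with $\alpha=1/2$. Then $X'$, $\eta$ and $\omega(1)$ are independent. Note that $H\subseteq U$, and define
\[
S:=B^c\cup\{v:\eta_{u,v}=1\text{ for some }u\in H\}.
\]
The events $\{v\in S\}$ are independent, and each has probability at least $1-e^{-\lambda/4}\geq\lambda/5$. Since $Z\geq1/4$ on $H$ and $Z\geq3\delta/4$ on $B^c$, we have $P(\omega(0))Z\geq\rho\delta/(4N)$ on $S$. Writing $\NN_v=\NN_v(\omega(1))$, we obtain
\[
X(2)\geq P(\omega(1))X'+\sigma\xi,\qquad \xi_v:=\frac{\rho^2}{4s}\,\frac{|\NN_v\cap S|}{\lambda|\NN_v|}\geq40J^2\,\frac{|\NN_v\cap S|}{\lambda|\NN_v|}.
\]

Let $\psi_v:=\E[e^{-\xi_v}\,|\,\omega(1)]\leq1$. If $\lambda|\NN_v|\geq40J$, then by (\ref{CH}) we have $|\NN_v\cap S|\geq\lambda|\NN_v|/10$ except with conditional probability at most $e^{-J}$, so $\psi_v\leq2e^{-J}$. If $\lambda|\NN_v|<40J$ and $v\notin B$, then $v\in\NN_v\cap S$, so $\xi_v\geq J$ and the same bound holds.

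As for the agents in $B$, note that $n>M$. With probability at least $1-ne^{-\beta n/8}\geq1/2$ they all satisfy $|\NN_v|\geq\beta n/2$, and hence $\lambda|\NN_v|\geq40J$. Therefore
\[
\E\log\max_v\psi_v\leq-\tfrac12(J-\log2)=-1-\log(2K^6).
\]
Apply Jensen's inequality conditionally on $X'$ and $\omega(1)$, and then Lemmas \ref{max} and \ref{spr}:
\begin{align*}
\E L_\sigma(X(2))&\leq\E L_\sigma(P(\omega(1))X')+\sigma\,\E\log\max_v\psi_v\\
&\leq L_\sigma(X)+\sigma\log(2K^2)-\sigma-\sigma\log(2K^6).
\end{align*}
By Lemma \ref{max}, the third step for $L_\sigma(X(\cdot))$ and the three steps for $L_\sigma(-X(\cdot))$ cost at most $4\sigma\log K$. Thus $\E D_\sigma(X(3))\leq D_\sigma(X)-\sigma$. Since $W$ does not increase, (\ref{drift}) holds in this case too.

\smallskip
By (\ref{PhiW}), $2W\leq\Psi\leq3W$. So, in any units, (\ref{drift}) gives $\E\Psi(X(3))\leq e^{-\sigma/3}\Psi(X)$. Iterating $\lfloor(t-1)/3\rfloor\geq t/3-1$ times from time $1$, we get
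\[
\E_0W(t)\leq\tfrac32e^{\sigma/3}W(X^0)e^{-\sigma t/9}\leq2W(X^0)e^{-s\delta qt/9}.
\]
The almost sure statement follows from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\subsection{Optimality of the rate}

\begin{proof}[Proof of Theorem \ref{lower}]
Split $\V$ into groups $A$ and $B$ of size $n=N/2$. Let $r=1$ inside each group and $r=\rho$ across. Let $X^0$ be $0$ on $A$ and $1$ on $B$, and let $\omega^0$ consist of the channels inside the groups, so that $X(1)=X^0$.

Consider the auxiliary process $\hat X$ with the same initial state in which, at each time $t\geq1$, all channels inside the groups are open and those across are open independently with probability $q$. Let $G(t)$ be the mean of $\hat X(t)$ on $B$ minus its mean on $A$. Given that an agent listens to $k$ members of the other group, these form a uniform $k$-subset. Hence, with $k$ binomial of parameters $n$ and $q$,
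\[
\E[G(t+1)\,|\,\F_t]=\Bigl(1-2\,\E\frac{\rho k}{n+\rho k}\Bigr)G(t).
\]
By concavity the factor is at least $1-\Lambda\geq0$. Therefore $\E W(\hat X(t))\geq\E G(t)\geq(1-\Lambda)^{t-1}$.

Call a step \emph{bad} if after it one of the groups has diameter larger than $\delta$. Given the current configuration $x$, whose mean on $A$ is $\bar x_A$, the new opinion of $v\in A$ is
\[
\frac{\bar x_A+\rho s_v}{1+\rho k_v},\qquad s_v:=\frac1n\sum_{u\in B}\omega_{u,v}x_u,\quad k_v:=\frac1n\sum_{u\in B}\omega_{u,v}.
\]
Suppose $s_v$ and $k_v$ are within $\delta/4$ of their means. Then the new opinion is within $\delta/2$ of $(\bar x_A+\rho\E s_v)/(1+\rho q)$, a number in $[0,1]$ which does not depend on $v$. The same applies to $B$.

Conditioning on one channel being open shifts these means by at most $1/n$. If $n\geq8/\delta$, the conditional probability of a bad step is therefore at most $4Ne^{-\delta^2N/64}$, by (\ref{CH}). If $n<8/\delta$, this bound exceeds $1$. A bad step requires one of the $N^2/2$ channels across to be open, so its probability is at most $2qN^3e^{-\delta^2N/64}$.

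Drive $X$ and $\hat X$ by the same uniform variables. As long as both groups have diameter at most $\delta$ and $W(\hat X)>3\delta$, all distances across exceed $\delta$, and the two processes coincide. Since $W(\hat X(\cdot))$ is nonincreasing, we have $W(t)\geq W(\hat X(t))-3\delta$ unless some step before time $t$ is bad. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{profile}]
For $\varepsilon\leq1/2$ and $k\geq1$,
\[
(1-(1-\varepsilon)\Lambda)^k-(1-\Lambda)^k\leq\varepsilon k\Lambda(1-\Lambda/2)^{k-1}\leq2\varepsilon.
\]
So Theorem \ref{main}(i) gives $\mathcal{W}_t\leq(1-\Lambda)^{t-1}+3\varepsilon$ for all $t\geq1$, once $Nq$ is large. For the lower bound, if $qt\leq N$ we use Theorem \ref{lower} with $\delta=N^{-1/3}$, whose error terms then vanish uniformly as $N\to\infty$. If $qt>N$, it suffices to note that $(1-\Lambda)^{t-1}\leq e^{-\rho(N-1)}$.
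\end{proof}

\section{System evolution from arbitrary configurations}

In this section opinions lie in $[0,1]$ and $p(5\ell)\geq\beta$. The constants $C_0,C_1$ depend only on $\rho$ and $\beta$. We call a time $t$ \emph{$x$-active} if some channel $(u,v)$ is long at time $t$ and has $X_u(t)\wedge X_v(t)\leq x$. We will use the following fact:
\begin{equation}
\text{if $t-1$ is not $x$-active and $X_v(t)\leq x-\ell$, then }|X_v(t)-X_v(t-1)|\leq\ell. \label{obs}
\end{equation}
Indeed, at time $t-1$ the agent $v$ listened to an opinion not exceeding $x-\ell$. That channel was not long, so $X_v(t-1)\leq x$. Hence no channel entering $v$ was long.

Given a stopping time and a set $A$ of agents determined by then, the \emph{subsystem on $A$} is obtained by deleting the other agents from that time on, keeping the same uniform variables. It is a copy of the model with $|A|$ agents. It agrees with the full system on $A$ until a member of $A$ listens to an agent outside $A$.

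\subsection{Counting the long channels}

\begin{lemma}\label{edge}
If $\min X\geq m$, the expected number of $(m+5\ell)$-active times under $\PP_{Y,X}$ is at most $C_0N^2$.
\end{lemma}

\begin{proof}
Let $\mathcal{U}_t$ be the event that at time $t$ some $v$ with $X_v(t)\leq m+5\ell$ listens to some $u$ with $X_u(t)>X_v(t)+\ell$. Given $\F_t$, the law of $\omega(t)$ is invariant under reversal of all channels. So $t$ is $(m+5\ell)$-active with probability at most $2\PP(\mathcal{U}_t)$.

Write $m(t):=\min X(t)\geq m$. On $\mathcal{U}_t$ we have $m(t)\leq m+5\ell$, and the agent $v$ satisfies
\[
X_v(t)\leq m(t)+5\ell,\qquad X_v(t+1)\geq m(t)+\rho\ell/N.
\]
Apply Lemma \ref{lift} to the pair $(X(t)-m(t),X(t+1)-m(t))$, with $\delta=5\ell$ and $h=\rho\ell/N$. Given $\F_{t+1}$, with probability at least $b$,
\[
m(t+3)\geq m(t)+\Delta,\qquad\Delta:=\frac{\rho^3\beta^2\ell}{5N^2}.
\]
Since $m(\cdot)$ is nondecreasing, this inequality holds together with $m(t)\leq m+5\ell$ for at most $1+5\ell/\Delta$ times in each residue class modulo $3$. Hence $\sum_t\PP(\mathcal{U}_t)\leq3(1+5\ell/\Delta)/b$.
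\end{proof}

\begin{lemma}\label{step}
For every real $x$ and every $(Y,X)$, the expected number of $(x+\ell)$-active times strictly before the first $x$-active time $\tau\leq\infty$ is at most $C_1N^2$.
\end{lemma}

\begin{proof}
Let $S$ be the first time at which one of the intervals $(x-4\ell,x-3\ell]$ and $(x-2\ell,x-\ell]$ contains no opinion. For $t\geq1$, consider the event $\{t<S,\ t\leq\tau\}\in\F_t$. On it there are two agents, one in each interval, at a distance in $(\ell,3\ell)$. By (\ref{obs}) they were within $5\ell$ at time $t-1$, so $\tau=t$ with conditional probability at least $\beta$. Summing over $t$ gives $\E[S\wedge\tau]\leq1+1/\beta$.

On $\{S<\tau\}$, let $(y-\ell,y]$ be an interval found empty and let $A:=\{v:X_v(S)>y\}$. Until a channel between $A$ and $A^c$ opens, the opinions in $A$ stay above $y$ and the others stay at most $y-\ell$. The first such channel therefore produces an $x$-active time.

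Consequently, every $(x+\ell)$-active time in $[S,\tau)$ is due to a channel inside $A$, and is also $(x+\ell)$-active for the subsystem on $A$. Since $x+\ell\leq y+5\ell$, Lemma \ref{edge} bounds the expected number of these times by $C_0N^2$.
\end{proof}

\subsection{Emergence of clusters}

\begin{proof}[Proof of Theorem \ref{all}(i)]
Let $F(x)$ be the expected number of $x$-active times $t\geq1$. Apply Lemma \ref{step} at time $1$ and immediately after each $x$-active time. By the strong Markov property,
\[
F(x+\ell)\leq F(x)+C_1N^2(1+F(x)).
\]
As $F(x)=0$ for $x<0$, we get $1+F(1-\ell)\leq(1+C_1N^2)^{\lfloor1/\ell\rfloor}$. Every time with a long channel is $(1-\ell)$-active, which proves the first claim.

Suppose that no channel is long at time $t-1$ and that two opinions are at a distance in $(\ell,3\ell]$ at time $t$. They were then within $5\ell$ at time $t-1$, so some channel is long at time $t$ with conditional probability at least $\beta$. The number of such $t$ thus has finite mean.

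Almost surely, from some time on there is no long channel and no distance in $(\ell,3\ell]$. Being within distance $\ell$ is then an equivalence relation. Its classes do not communicate and their convex hulls shrink, so they no longer change. Each class evolves as a subsystem of diameter at most $\ell$.

Theorem \ref{main}(ii), with $\delta=1$ and $q\geq\beta$, applies to the subsystem on any fixed set, started at any fixed time at which that set has diameter at most $\ell$. There are countably many such choices. This gives almost sure convergence at the stated rate.

Finally, if two distinct limits were less than $R$ apart, the channel between the corresponding agents would eventually be long at each time with conditional probability bounded away from zero. This would produce infinitely many long channels almost surely, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}(ii)]
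Take $\ell:=R/5$, start from any pair $(Y,X)$ and let $m:=\min X$. Here active means $(m+5\ell)$-active. Set $m(t):=\min X(t)$ and $G_t:=\{v:X_v(t)\leq m(t)+\ell\}$. Let $S$ be the first $t\geq1$ at which one of the following holds:
\begin{enumerate}
\item[(a)] $m(t)>m+\ell$;
\item[(b)] at both times $t-1$ and $t$, every agent of $G_t$ is at distance larger than $R$ from every agent outside $G_t$.
\end{enumerate}

We claim that, if $1\leq t<S$ and $t-1$ is not active, then $t$ is active with conditional probability at least $\beta$. Suppose first that some opinion at time $t$ lies in $(m(t)+\ell,m(t)+2\ell]$. By (\ref{obs}), its holder and the lowest agent were within $4\ell$ at time $t-1$, and the claim follows.

Otherwise, at time $t$ the set $G_t$ is more than $\ell$ away from its complement. By (\ref{obs}), at time $t-1$ its opinions lay in $[m,m+3\ell]$. Suppose that all the other agents were then farther than $R$ from $G_t$. They would lie to its right. No channel would join them to $G_t$ at time $t-1$, because that time is not active. The distance would thus exceed $R$ at time $t$ as well, contradicting $t<S$. So some agent in $G_t$ and some agent outside it were within $R$ at time $t-1$, which proves the claim.

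By the claim and Lemma \ref{edge},
\[
\E S\leq1+(1+1/\beta)C_0N^2.
\]
If (b) holds at time $S$, then by induction on time $G_S$ never communicates with the other agents again, and we remove it. In either case the opinions of the remaining agents exceed $m+\ell$, and we repeat the argument with them. Starting from time $1$, no agent is left after at most $1+1/\ell$ rounds. The end $T$ of the last round satisfies $\E_0T\leq CN^2/R$.

After $T$ each group is a subsystem of diameter at most $\ell$. By Theorem \ref{main}(ii), some group has diameter larger than $\varepsilon$ at time $T+t$ with probability at most $2N\varepsilon^{-1}e^{-c\beta t}$. The expected additional time until all diameters are at most $\varepsilon$ is therefore bounded by a constant times $\log(N/\varepsilon)$. Since the limit of each group lies in its convex hull, the last assertion follows.
\end{proof}

\begin{thebibliography}{CCMB}

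\bibitem[BBCN]{BBCN} A. Bhattacharyya, M. Braverman, B. Chazelle, H. L. Nguyen, \emph{On the convergence of the Hegselmann--Krause system}, Proceedings of ITCS 2013; arXiv:1211.1909.

\bibitem[BHK]{BHK} P. Berenbrink, M. Hoefer, D. Kaaser, P. Lenzner, M. Rau, D. Schmand, \emph{Asynchronous opinion dynamics in social networks}, Distributed Computing 37 (2024), 207--224.

\bibitem[Bi]{Bi} G. Birkhoff, \emph{Extensions of Jentzsch's theorem}, Trans. Amer. Math. Soc. 85 (1957), 219--227.

\bibitem[BLM]{BLM} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[BS]{BS} A. Bhattacharyya, K. Shiragur, \emph{How friends and non-determinism affect opinion dynamics}, arXiv:1503.01720.

\bibitem[CCMB]{CCMB} J. Cheng, G. Chen, W. Mei, F. Bullo, \emph{Multidimensional opinion dynamics with heterogeneous bounded confidences and random interactions}, arXiv:2412.02710.

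\bibitem[FZ]{FZ} F. Fagnani, S. Zampieri, \emph{Randomized consensus algorithms over large scale networks}, IEEE J. Sel. Areas Commun. 26 (2008), 634--649.

\bibitem[Gr]{Gr} G. Grimmett, \emph{Percolation}, second edition, Springer, 1999.

\bibitem[GS]{GS} M. Gianfelice, G. Scola, \emph{The consensus problem for opinion dynamics with local average random interactions}, arXiv:2204.05689.

\bibitem[HK]{HK} R. Hegselmann, U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis, and simulation}, J. Artif. Soc. Soc. Simul. 5 (2002), no. 3.

\bibitem[HL]{HL} G. H. Hardy, J. E. Littlewood, \emph{A maximal theorem with function-theoretic applications}, Acta Math. 54 (1930), 81--116.

\bibitem[Ho]{Ho} E. Hopf, \emph{An inequality for positive linear integral operators}, J. Math. Mech. 12 (1963), 683--692.

\bibitem[Kr]{Kr} U. Krause, \emph{A discrete nonlinear and non-autonomous model of consensus formation}, in Communications in Difference Equations, Gordon and Breach, 2000, 227--236.

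\bibitem[MT]{MT} S. Mohajer, B. Touri, \emph{On convergence rate of scalar Hegselmann--Krause dynamics}, Proceedings of the American Control Conference, 2013.

\bibitem[Pe]{Pe} G. Peyr\'e, \emph{Optimal transport for machine learners}, arXiv:2505.06589.

\bibitem[PTW]{PTW} Y. Peres, K. Talwar, U. Wieder, \emph{Graphical balanced allocations and the $(1+\beta)$-choice process}, Random Structures Algorithms 47 (2015), 760--775.

\bibitem[St]{St} C. J. Stone, \emph{Consistent nonparametric regression}, Ann. Statist. 5 (1977), 595--620.

\bibitem[TL]{TL} B. Touri, C. Langbort, \emph{On endogenous random consensus and averaging dynamics}, IEEE Trans. Control Netw. Syst. 1 (2014), 241--248; arXiv:1401.3217.

\bibitem[YG]{YG} Q. Ye, A. Goel, \emph{A Hegselmann--Krause chain with cubic freezing time}, arXiv:2612.23998.

\end{thebibliography}

\end{document}
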